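\documentclass[aps,preprint,showpacs,amsmath,amssymb]{revtex4-1}
\usepackage{bm}
\begin{document}

\title{Width and Conductance Peak Distributions in the
Orthogonal--Unitary Crossover: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The crossover distribution of partial width amplitudes found by Alhassid,
Hormuzdiar and Whelan is proved directly from the Gaussian transition
ensemble. The proof applies to large matrices at fixed transition parameter,
with any fixed number of real, possibly correlated and inequivalent channels.
It covers the middle of the spectrum and, with a rescaled transition
parameter, every other energy in the bulk. The main step is a count of cycles
in which all terms are nonnegative, so that the large-$N$ limit can be read off
from one Laplace transform. The closed expressions for the widths, and for the
conductance peaks when the two leads are mutually uncorrelated, follow.
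\end{abstract}

\pacs{73.23.Hk, 05.45.Mt, 02.10.Yn}
\maketitle

The height of a Coulomb blockade peak is set by the amplitudes of a single
wavefunction at the contacts of a quantum dot. In a chaotic dot these
amplitudes are modelled by the components of a random matrix eigenvector
\cite{JSA}, and the predicted height distributions have been observed with and
without a magnetic field \cite{exp}. For weak fields, Alhassid, Hormuzdiar and
Whelan \cite{AHW} found that the amplitudes are Gaussian once a shape parameter
$r$ of the eigenvector is fixed, and that $r$ has an explicit distribution
$P_\lambda(r)$. The first statement follows from symmetry. The difficulty lies
in the second, which they inferred by comparison with a supersymmetry
calculation of Fal'ko and Efetov \cite{FE}.

In this letter we prove both statements for the Gaussian transition ensemble,
using only textbook formulas. The closest earlier derivation is that of van
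Langen, Brouwer and Beenakker \cite{LBB}. Its input is the joint density of an
eigenvalue and its eigenvector obtained by Sommers and Iida \cite{SI}. (The
identity behind that density was stated without a full derivation; see
Ref.~\cite{Fy} for its history and a proof.) In Ref.~\cite{LBB} the density is
a differential operator in the energy and two variances, applied to a Taylor
coefficient. The asymptotics of the coefficient and of three of its
derivatives are then worked out at the band center.

We too start from the joint density, but we shorten both its evaluation and
its limit. In a suitable basis, fixing an eigenvector leaves a matrix with
independent entries in which only one row and column depend on $r$. Wick's
theorem then gives the density as a sum of nonnegative terms. Positivity lets
us take the limit in the generating function itself, with no anticommuting
variables, saddle points or expansions of Taylor coefficients. Cycle counting
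for second moments of determinants is a known technique \cite{cycles}, as is
the use of generating functions in the matrix size \cite{SI,GK}. The reduction
to the parameter $r$, and the passage from amplitudes to widths and
conductances, follow Refs.~\cite{FKPT,AHW}.

For an isolated, thermally broadened resonance the dimensionless peak height
is \cite{Be}
\begin{equation}\label{peak}
g=\frac{2}{\bar\Gamma}\,
\frac{\Gamma^{\rm l}\Gamma^{\rm r}}{\Gamma^{\rm l}+\Gamma^{\rm r}}\;,
\end{equation}
where $\bar\Gamma$ is the mean total width. The width of each lead is the sum
of $|\gamma_c|^2$ over its channels. The amplitude
$\gamma_c=\bm\phi_c^T\bm\psi$ is the overlap of a real, nonrandom channel
vector with a unit eigenvector $\bm\psi\in\mathbb C^N$. We keep the number of
channels fixed and assume that $N^{-1}\bm\phi_c^T\bm\phi_{c'}\to M_{cc'}$. The
correlation matrix $M$ may be any real positive semidefinite matrix.

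The vector $\bm\psi$ is an eigenvector of \cite{PM}
\begin{equation}\label{ens}
H=S+i\alpha A\;,\qquad \alpha\sqrt N/\pi\to\lambda\in(0,\infty)\;.
\end{equation}
Here $S$ is real symmetric and $A$ is real antisymmetric. Their free entries
are independent centered Gaussians, of variance $a^2$ off the diagonal and
$2a^2$ on the diagonal of $S$. We choose the unit of energy so that
$a^2(1+\alpha^2)=1$, and write
\begin{equation}
n=N-2\;,\quad \tau=\frac{1-\alpha^2}{1+\alpha^2}\;,\quad
\delta=1-\tau\;,\quad \kappa=2\pi^2\lambda^2=\lim n\delta\;.
\end{equation}
For large $N$ we have $0<\tau<1$, and the density of $H$ is
\begin{equation}\label{PH}
P(H)\propto\exp\Big[-\frac{1}{2(1-\tau^2)}
\sum_{\mu,\nu}\big(|H_{\mu\nu}|^2-\tau H_{\mu\nu}^2\big)\Big]\;.
\end{equation}
Statistics are collected from the levels in an interval $W_N$. That is, the
mean of $f(\bm\psi)$ is the ensemble average of
$\sum_{E_k\in W_N}f(\bm\psi_k)$ divided by the average number of levels in
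$W_N$. The interval may be arbitrarily short. We require only that
$W_N/\sqrt N$ shrink to a point $\epsilon\in(-2,2)$, and we set
$L=1-\epsilon^2/4$. The middle of the spectrum, which is the case treated in
Ref.~\cite{AHW}, has $L=1$.

Choosing the phase of $\bm\psi$ so that $\bm\psi^T\bm\psi\ge0$ brings it to
the principal frame \cite{FKPT},
\begin{equation}\label{frame}
\bm\psi=\frac{\bm e_1+ir\bm e_2}{\sqrt{1+r^2}}\;,\qquad 0\le r\le1\;,
\end{equation}
with $\bm e_1,\bm e_2$ real and orthonormal. Almost surely $0<r<1$. The frame
is then unique up to an overall sign, which we choose at random. In place of
$r$ we shall also use
\begin{equation}\label{rhox}
\rho=\Big(\frac{1-r^2}{1+r^2}\Big)^2\;,\qquad
x=\frac{\rho}{1-\rho}=\frac{(r^{-1}-r)^2}{4}\;.
\end{equation}

The result to be proved is the following. \emph{Under the above assumptions,
$(r,\bm\gamma)$ converges in distribution as $N\to\infty$. In the limit}
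\begin{equation}\label{gamma}
\bm\gamma=\frac{\bm\xi+ir\bm\eta}{\sqrt{1+r^2}}\;,
\end{equation}
\emph{where $r,\bm\xi,\bm\eta$ are independent, and $\bm\xi,\bm\eta$ are real
centered Gaussian vectors with covariance $M$. For $\epsilon=0$ the density of
$r$ is}
\begin{eqnarray}\label{rdist}
P_\lambda(r)&=&\pi^2\lambda^2(r^{-3}-r)\,
e^{-\pi^2\lambda^2(r-1/r)^2/2}\nonumber\\
&&\times\Big\{\phi_1+\Big[\frac{(r+1/r)^2}{4}-\frac{1}{2\pi^2\lambda^2}\Big]
(1-\phi_1)\Big\}\;,
\end{eqnarray}
\emph{with $\phi_1=\int_0^1e^{-2\pi^2\lambda^2(1-t^2)}dt$. For general
$\epsilon\in(-2,2)$ the same formula holds with $\lambda$ replaced by
$\lambda\sqrt L$.}

We first dispose of Eq.~(\ref{gamma}). Real orthogonal transformations
preserve $P(H)$, the eigenvalues and $r$, and they act transitively on
orthonormal pairs. Hence $(\bm e_1,\bm e_2)$ is uniformly distributed and
independent of $r$. It can therefore be generated by Gram--Schmidt
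orthonormalization of two independent standard Gaussian vectors
$\bm\zeta_1,\bm\zeta_2\in\mathbb R^N$. Their Gram matrix, divided by $N$,
tends to the identity, so
$\bm\phi_c^T\bm e_i-N^{-1/2}\bm\phi_c^T\bm\zeta_i\to0$ in probability. The two
vectors $(N^{-1/2}\bm\phi_c^T\bm\zeta_i)_c$ are independent Gaussians whose
covariance tends to $M$. It remains only to show that the distribution of $r$
converges to (\ref{rdist}).

To find this distribution at finite $N$, recall that the flat measure on
Hermitian matrices is proportional to
$\prod_{j<k}(E_j-E_k)^2\prod_j dE_j$ times the Haar measure of the
eigenvectors \cite{Mehta}. Single out one eigenpair $(E,\bm\psi)$, and let $B$
be the restriction of $E-H$ to the orthogonal complement of $\bm\psi$. The
factors that contain $E$ make up $(\det B)^2$. The remaining ones, together
with the other eigenvectors, reassemble into the flat measure $dB$. The mean
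density of eigenpairs is thus proportional to
\begin{equation}\label{weyl}
dE\,d\bm\psi\int dB\,(\det B)^2P(H)\;,
\end{equation}
where $d\bm\psi$ is the uniform measure on the complex unit sphere.

Under $d\bm\psi$ alone, $\rho$ has density proportional to
$(1-\rho)^{(n-1)/2}$. Indeed, $d\bm\psi$ is the law of the direction of
$\bm\zeta_1+i\bm\zeta_2$. The Gram matrix of $\bm\zeta_1,\bm\zeta_2$ has
eigenvalues of the form $\ell_\pm=\ell(1\pm\sqrt\rho)$. The claim follows by
substituting these in the Wishart density \cite{Muirhead}, which is
proportional to
$(\ell_+-\ell_-)(\ell_+\ell_-)^{(N-3)/2}e^{-(\ell_++\ell_-)/2}$.

Now complete $\bm e_1,\bm e_2$ to a real orthonormal basis, and express $B$ in
the orthonormal basis
\begin{equation}
\bm f_0=\frac{ir\bm e_1+\bm e_2}{\sqrt{1+r^2}}\;,\qquad
\bm f_j=\bm e_{j+2}\quad(1\le j\le n)
\end{equation}
of the complement of $\bm\psi$. The matrix $\bm f_i^T\bm f_j$ is also
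diagonal, with entries $\theta_0=\sqrt\rho$ and $\theta_j=1$ for $j\ge1$.
Inserting $H=E-\sum B_{ij}\bm f_i\bm f_j^\dagger$ in (\ref{PH}) gives, up to a
factor independent of $\rho$ and $B$,
\begin{equation}\label{PB}
\exp\Big[-\frac{1}{2(1-\tau^2)}\sum_{i,j=0}^n
\big(|B_{ij}|^2-\tau\theta_i\theta_jB_{ij}^2\big)
+\frac{E\,{\rm Tr}B}{1+\tau}\Big]\;.
\end{equation}
With this weight the entries of $B$ on and above the diagonal are independent
Gaussians, and the off-diagonal ones are centered. Denoting the normalized
average by a bar, we read off, for distinct $i,j\ge1$,
\begin{equation}\label{moments}
\begin{array}{llll}
\overline{B_{jj}}=E\,,\quad&{\rm var}\,B_{jj}=1+\tau\,,\quad&
\overline{|B_{ij}|^2}=1\,,\quad&\overline{B_{ij}^2}=\tau\,,\\[1mm]
\overline{B_{00}}=m\,,&{\rm var}\,B_{00}=v\,,&
\overline{|B_{0j}|^2}=\sigma\,,&\overline{B_{0j}^2}=\tau\sqrt\rho\,\sigma\,,
\end{array}
\end{equation}
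where
\begin{equation}\label{svm}
\sigma=\frac{1-\tau^2}{1-\tau^2\rho}\;,\qquad
v=\frac{1-\tau^2}{1-\tau\rho}\;,\qquad m=\frac{Ev}{1+\tau}\;.
\end{equation}
The integral of (\ref{PB}) depends on $\rho$ through a factor $\sigma^{1/2}$
for each $B_{0j}$ and a factor $v^{1/2}e^{m^2/2v}$ for $B_{00}$. We multiply
these by $(1-\rho)^{(n-1)/2}d\rho$ and substitute $\rho=x/(1+x)$. The
probability density of $x$ at a given energy becomes
\begin{equation}\label{finite}
p_N(x|E)\propto w_n(x)\,\frac{d_n}{1+x}\;,\qquad
d_n=\frac{1}{n!}\,\overline{(\det B)^2}\;,
\end{equation}
with
\begin{equation}\label{w}
w_n(x)=\frac{[1+(1+\tau)\delta x]^{-n/2}}{(1+\delta x)^{1/2}}\,
\exp\Big[\frac{\tau E^2}{2(1+\tau)}\,\frac{\delta x}{1+\delta x}\Big]\;.
\end{equation}

To compute $d_n$, we expand both determinants in permutations and apply Wick's
theorem. Each factor is either replaced by its mean or contracted with one
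other factor, and $B_{ij}$ can be contracted only with $B_{ij}$ or $B_{ji}$. A
contraction within one determinant must therefore join the two factors of a
transposition. Consequently the cycles of each permutation are of two kinds. A
\emph{private} cycle is a fixed point replaced by its mean, or a transposition
contracted with itself. A \emph{shared} cycle has all its factors contracted
with the other determinant. The other permutation must then contain the same
cycle or its inverse, so the two signs cancel.

By (\ref{moments}), a shared cycle of the first permutation that has length
$k$ and avoids the index $0$ has total weight $1+\tau^k$. For $k\ge3$ the two
terms come from the two orientations of its partner, for $k=2$ they come from
the two possible pairings, and for $k=1$ the weight is the variance. In the
same way, a shared cycle through $0$ has weight $\sigma^2(1+\rho\tau^k)$ if
$k\ge2$, and weight $v$ if $k=1$.

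The private cycles of the two permutations cover the same set $I$ and are
chosen independently. Their sum is therefore a perfect square,
$(\overline{\det B_I})^2$, where $B_I$ is the principal submatrix on $I$. If
$I$ consists of $j$ nonzero indices, write $\overline{\det B_I}=h_j(E)$. A
given index is either fixed or transposed with another one, so $h_0=1$ and
$h_{j+1}=Eh_j-jh_{j-1}$. These are the Hermite polynomials. If $I$ consists of
$0$ and $j$ other indices, the same argument gives
$\overline{\det B_I}=mh_j-\sigma jh_{j-1}=mh_j-\sigma h_j'$.

We now hold $\tau,E,\rho$ fixed, and define $d_k$ as in (\ref{finite}) for a
matrix with indices $0,\dots,k$ and moments (\ref{moments}). There are
$(k-1)!$ cycles on $k$ given indices. By the exponential formula, the shared
cycles avoiding $0$ have the exponential generating function
$\exp\sum_{k\ge1}(1+\tau^k)z^k/k=[(1-z)(1-\tau z)]^{-1}$. The index $0$ lies
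either on a shared cycle or in $I$. Hence
\begin{equation}\label{gen}
(1-z)\sum_{k\ge0}d_kz^k=\frac{C(z)F(z)+F_0(z)}{1-\tau z}\;,
\end{equation}
where $C$ counts the shared cycle through $0$, and $F,F_0$ count the squares:
\begin{eqnarray}
C&=&v+\sigma^2\Big[\frac{z}{1-z}+\frac{\rho\tau^2z}{1-\tau z}\Big]\;,
\label{C}\\
F&=&\sum_{j\ge0}h_j^2\,\frac{z^j}{j!}
=\frac{e^{E^2z/(1+z)}}{\sqrt{1-z^2}}\;,\label{F}\\
F_0&=&\sum_{j\ge0}(mh_j-\sigma h_j')^2\,\frac{z^j}{j!}
=\Big[\Big(m-\frac{\sigma Ez}{1+z}\Big)^2+\frac{\sigma^2z}{1-z^2}\Big]F\;.
\label{F0}
\end{eqnarray}
The last two sums are evaluated by Mehler's formula \cite{DLMF},
\[
\sum_{j\ge0}h_j(X)h_j(Y)\frac{z^j}{j!}=\frac{1}{\sqrt{1-z^2}}
\exp\frac{2XYz-(X^2+Y^2)z^2}{2(1-z^2)}\;,\qquad |z|<1\;.
\]
For $F$ we set $X=Y=E$. For $F_0$ we first apply
$(m-\sigma\partial_X)(m-\sigma\partial_Y)$.

All Taylor coefficients on the right of (\ref{gen}) are nonnegative, so
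$0\le d_0\le d_1\le\cdots$. This allows us to use the continuity theorem for
Laplace transforms \cite{Feller}, in the following form. If $U_n$ are
nonnegative nondecreasing functions on $[0,\infty)$ whose Laplace transforms
converge, for every $t>0$, to that of a continuous function $U$, then
$U_n(u)\to U(u)$ for every $u>0$. We fix $x$, take any sequence of energies
with $E/\sqrt n\to\epsilon$, and apply the theorem to
\begin{equation}
U_n(u)=\frac{d_{\lfloor nu\rfloor}}{\kappa\sqrt{2n}\,e^{E^2/2}\,(1+x)}\;.
\end{equation}
The Laplace transform of the numerator is $1/t$ times (\ref{gen}) at
$z=e^{-t/n}$.

By (\ref{svm}), both $n\sigma$ and $nv$ tend to $2\kappa(1+x)$. In particular
$\sqrt n\,[m-\sigma Ez/(1+z)]\to0$. It follows that
\begin{eqnarray*}
n(1-\tau z)&\to&t+\kappa\;,\\
\sqrt{2/n}\;e^{-E^2/2}F&\to&t^{-1/2}e^{-\epsilon^2t/4}\;,\\
\frac{n\,(C+F_0/F)}{2\kappa(1+x)}&\to&
1+\frac{3\kappa(1+x)}{t}+\frac{2\kappa x}{t+\kappa}\;.
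\end{eqnarray*}
In terms of $Q(t)=t^{-3/2}/(t+\kappa)$, these limits combine to give
\begin{equation}\label{laplace}
\int_0^\infty e^{-tu}U_n(u)\,du\to
e^{-\epsilon^2t/4}\big[3t^{-5/2}-2Q(t)-2\kappa xQ'(t)\big]\;.
\end{equation}
Here $3t^{-5/2}$ is the transform of $4\pi^{-1/2}u^{3/2}$. By the convolution
rule, $Q$ is the transform of $2\pi^{-1/2}u^{3/2}b(\kappa u)$, where
\begin{equation}
b(s)=\int_0^1\sqrt{1-y}\;e^{-sy}\,dy\;.
\end{equation}
The operation $-d/dt$ multiplies the original function by $u$, and the
exponential prefactor replaces $u$ by $\max(u-\epsilon^2/4,0)$. At $u=1$ the
continuity theorem therefore yields
\begin{equation}\label{Ulimit}
U_n(1)\to4\pi^{-1/2}L^{3/2}\big[1+(\kappa Lx-1)\,b(\kappa L)\big]\;.
\end{equation}

According to (\ref{finite}), $p_N(x|E)\propto w_n(x)U_n(1)$, and (\ref{w})
shows that $w_n(x)\to e^{-\kappa Lx}$. To normalize the limit we need an
integrable bound, with constants independent of $x$ and of large $n$. By
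monotonicity, $U_n(1)\le e\int_0^\infty e^{-u}U_n(u)\,du$. Since
$\sigma\le v\le2\delta(1+x)$ and $|m|\le|E|v$, we have
$n(C+F_0/F)\le{\rm const}\,(1+x)^2$ at $t=1$. Hence
$U_n(1)\le{\rm const}\,(1+x)$. Next put $y=(1+\tau)\delta x$. Because
$\ln(1+y)\ge y/(1+y/2)\ge y/(1+\delta x)$ and $4\tau\le(1+\tau)^2$, the
argument of the exponential in (\ref{w}) is at most $(E^2/8)\ln(1+y)$. Thus
\[
w_n(x)\le(1+y)^{-(n/2-E^2/8)}\le(1+\kappa Lx/4)^{-3}\;.
\]
The last step uses Bernoulli's inequality and
$(n/2-E^2/8)(1+\tau)\delta\to\kappa L$. Dominated convergence now gives
\begin{equation}\label{xdist}
p_N(x|E)\to\kappa L\,e^{-\kappa Lx}
\big[1+(\kappa Lx-1)\,b(\kappa L)\big]
\end{equation}
in total variation, since the right side has integral one.

The sequence of energies was arbitrary, so the convergence is uniform over
$E\in W_N$. It therefore holds for the statistics collected from $W_N$, which
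are a mixture of those at fixed $E$. The limit depends on $\lambda$ and
$\epsilon$ only through $\kappa L=2\pi^2(\lambda\sqrt L)^2$. For $L=1$, an
integration by parts gives $\kappa b(\kappa)=1-\phi_1$. Together with
$1+x=(r+1/r)^2/4$ and $|dx/dr|=(r^{-3}-r)/2$, this turns (\ref{xdist}) into
(\ref{rdist}). The proof is complete.

The widths and the conductance are continuous functions of $\bm\gamma$. Their
limiting distributions are thus averages $\langle\cdots\rangle$ over $r$ of the
Gaussian results at fixed $r$. For a one-channel lead, the width in units of
its mean is $\hat\Gamma=(\xi^2+r^2\eta^2)/(1+r^2)$, with $\xi,\eta$ standard
Gaussians. Integration over the polar angle of $\gamma$ gives
\begin{equation}
P_\lambda(\hat\Gamma)=\big\langle a_+e^{-a_+^2\hat\Gamma}
I_0(a_+a_-\hat\Gamma)\big\rangle\;,\qquad a_\pm=(r^{-1}\pm r)/2\;.
\end{equation}

For a general lead, let $\mu_1,\dots,\mu_\Lambda$ be the nonzero eigenvalues
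of its block of $M$, with $\Lambda\ge1$. At fixed $r$ the width is a sum of
squares of $2\Lambda$ independent centered Gaussians. Their variances are
$\mu_c/(1+r^2)$ and $r^2\mu_c/(1+r^2)$, which we list as $1/(2\beta_i)$ with
$\beta_1\le\dots\le\beta_{2\Lambda}$. The Laplace transform of $P(\Gamma|r)$
is then $\prod_i(1+t/\beta_i)^{-1/2}$. If the $\beta_i$ are distinct, this
function is analytic outside the cuts $[-\beta_{2j},-\beta_{2j-1}]$, has
integrable singularities at their ends, and vanishes at infinity. Cauchy's
formula writes it as $\int q(s)\,ds/(s+t)$, where
\begin{equation}\label{q}
q(s)=\frac{(-1)^{j-1}}{\pi}\prod_{i=1}^{2\Lambda}|1-s/\beta_i|^{-1/2}
\qquad(\beta_{2j-1}<s<\beta_{2j})
\end{equation}
and $q=0$ elsewhere. We obtain \cite{signs}
\begin{equation}\label{width}
P_\lambda(\Gamma)=\Big\langle\int q(s)\,e^{-s\Gamma}ds\Big\rangle\;.
\end{equation}
Coinciding $\beta_i$ are covered by taking weak limits, since the Laplace
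transform is continuous in the $\beta_i$.

If $M$ has no entries connecting the two leads, then $\Gamma^{\rm l}$ and
$\Gamma^{\rm r}$ are independent at fixed $r$. Put $X=\bar\Gamma g/2$, where
$\bar\Gamma={\rm Tr}M$, and substitute $\Gamma^{\rm l}=X(1+y)$ and
$\Gamma^{\rm r}=X(1+1/y)$. The Jacobian is $X(1+1/y)^2$. The integral over
$y>0$ produces modified Bessel functions:
\begin{eqnarray}
P_\lambda(g)&=&\bar\Gamma X\Big\langle\int\!\!\int ds\,ds'\,
q^{\rm l}(s)\,q^{\rm r}(s')\,e^{-(s+s')X}\nonumber\\
&&\times\Big[2K_0\big(2X\sqrt{ss'}\big)+\frac{s+s'}{\sqrt{ss'}}\,
K_1\big(2X\sqrt{ss'}\big)\Big]\Big\rangle\;.
\end{eqnarray}
For mutually correlated leads, the distribution of $g$ is still determined by
(\ref{peak}), (\ref{gamma}) and (\ref{rdist}).

As a check on the counting, Eq.~(\ref{gen}) gives
$d_1=(v+m^2)(1+\tau+E^2)-2m\sigma E+\sigma^2(2+\rho\tau^2)$. This agrees with
the direct average of $(B_{00}B_{11}-|B_{01}|^2)^2$. When the index $0$ is
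omitted, the count gives $F/[(1-z)(1-\tau z)]$. At $E=0$ this is the generating
function of Sommers and Iida, as quoted in Eq.~(6c) of Ref.~\cite{LBB}. For
$L=1$, Eq.~(\ref{xdist}) written in terms of $\rho$ is Eq.~(9) of that
reference, whose $\alpha^2$ is our $\kappa$.

In conclusion, the large-$N$ crossover distributions of Ref.~\cite{AHW} follow
from the Gaussian ensemble by a change of basis, a count of cycles and one
Laplace transform. The eigenvector enters the count only through a single
marked index. The same argument applies throughout the bulk of the spectrum,
where $\lambda$ is rescaled by the local level density.

\end{document}
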